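# Identification Under Multiplicative Noise from Multiple Trajectory Data: An Exact Condition and Optimal Rollout Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Gravell, He, Johansson and Summers proved that a linear system with multiplicative noise can be identified consistently from independent rollouts. For $n$ states and $m$ inputs, the best version of their theorem uses two controllability conditions and rollouts of length $[n(n+1)+m(m+1)]/2$. We replace these hypotheses by a single rank condition. It is sufficient for a normalized least-squares estimator and, outside one degenerate case, locally necessary for every estimator and every adaptive input design. We then determine the optimal rollout length. It is exactly $n(n-1)/2+2$ under the original controllability conditions. If only the nominal system is controllable, it is exactly $2n-1$ when the random state matrix is invertible, and exactly $n+1$ for a class containing all Gaussian noises. For bounded independent noise sources we also estimate the full covariance matrices, which second moments determine only up to an equivalence class.

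## I. Introduction

Random coefficients are a standard model for packet loss, fluctuating network weights and uncertain actuator gains. Optimal controllers for such models depend on the second moments of the coefficients as well as on their means, so both must be learned. When the system can be restarted, the natural data are many short trajectories, called rollouts.

The first issue is how long the rollouts must be, and for which systems they suffice. Xing et al. [1] average over rollouts and fit the dynamics of the first two moments. They prove strong consistency for rollouts of length $\ell\ge \frac12m^2n^4+\frac12m^2n^2+m^2+1$ when the nominal system and its second-moment system are both controllable. The journal version [2] lowers the length to $[n(n+1)+m(m+1)]/2$ and adds finite-sample bounds for bounded systems. Their method cannot go lower, since it has that many regressors and only $\ell$ averaged observations. Coppens and Patrinos [3] regress on individual transitions, under an excitation condition that they note is difficult to verify for rollouts. Single trajectories are treated in [4] and, in continuous time, in [5].

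Two neighboring problems are relevant here. In static random coefficient regression, Hermann and Holzmann [6] characterize identifiability of the covariance by a rank condition on quadratic functions of the regressors. They also show that three values per regressor suffice. Our condition is a dynamic counterpart of theirs, in which the regressors must be produced by the unknown system. Mason and Girard [7] bound the length of a switching sequence that makes a switched system controllable. Identification does not require such a sequence, only that the reachable states lie on no quadric cone.

The second issue is what can be estimated. Second moments of the state determine the noise covariance only up to an equivalence class [1], [2]. This leaves open whether the rest of the data can separate the members of the class.

Our contributions are three-fold:

- We define an index $\tau_2$ and prove strong consistency whenever $\ell>\tau_2$, assuming only second moments of the noise (Theorem 2). Outside one degenerate case, no procedure is consistent near the system when $\ell\le\tau_2$ (Theorem 3).
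- We bound $\tau_2$ sharply in three classes of systems (Theorem 1). This gives the optimal rollout lengths $n(n-1)/2+2$, $2n-1$ and $n+1$ (Theorem 4). In the last two classes the second controllability condition is dropped.
- For bounded independent noise sources acting in unknown directions, we estimate the full covariances consistently with $\ell=n+1$ (Theorem 5).

Section II states the problem, and Section III gives the algorithm and the results. Section IV contains examples and Section V concludes. The main proofs are in the appendices.

***Notation.*** The norm $\|\cdot\|$ is Euclidean or Frobenius, $e_i$ is a coordinate vector, $[x]_i$ is a coordinate of $x$, and $\dagger$ denotes the pseudoinverse. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\operatorname{svec}$ for their isometric half-vectorization. Put $v\odot w=vw^\top+wv^\top$. For subspaces $V,W$ and a set of matrices $\mathcal M$, the spans of all $v\odot w$ and of all $Mv$ are denoted by $V\odot W$ and $\mathcal MV$.

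## II. Problem Formulation

The system is
$$x_{t+1}=M_tx_t+N_tu_t,\qquad M_t=A+\bar A_t,\quad N_t=B+\bar B_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $n\ge2$, and $u_t\in\mathbb R^m$. The sequences $\{\bar A_t\}$ and $\{\bar B_t\}$ are i.i.d., mutually independent and centered. Their vectorizations have finite covariance matrices $\Sigma_A$ and $\Sigma_B$. Let $\mathcal M$ and $\mathcal N$ be the supports of $M_t$ and $N_t$. We assume that the input acts, that is, $\mathcal N\ne\{0\}$.

An important special case is
$$\bar A_t=\sum_{i=1}^r p_{i,t}A_i,\qquad \bar B_t=\sum_{j=1}^s q_{j,t}B_j, \tag{2}$$
with fixed directions $A_i,B_j$ and mutually independent centered scalar noises.

Let $\tilde\Sigma_A$ and $\tilde\Sigma_B$ be the matrices, in svec coordinates, of the maps $X\mapsto\mathbb E\{\bar A_tX\bar A_t^\top\}$ and $U\mapsto\mathbb E\{\bar B_tU\bar B_t^\top\}$. Up to a fixed scaling of rows and columns, these are the reduced covariances estimated in [1], [2]. The *second-moment pair* consists of the maps
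$$\mathcal L_A(X)=\mathbb E\{M_tXM_t^\top\},\qquad \mathcal L_B(U)=\mathbb E\{N_tUN_t^\top\}$$
on $\mathbb S^n$ and $\mathbb S^m$. The two controllability conditions of [1], [2] concern $(A,B)$ and $(\mathcal L_A,\mathcal L_B)$.

**Problem.** We observe $n_r$ rollouts $(x_0,u_0,\dots,u_{\ell-1},x_\ell)$. Each has fresh noise and a fresh initial state from a law $\mathcal X$ that we do not choose, for instance $x_0=0$. Determine for which systems and lengths $\ell$ the parameters $\Theta=[A\ \ B]$ and $\Psi=[\tilde\Sigma_A\ \ \tilde\Sigma_B]$ can be estimated consistently as $n_r\to\infty$.

## III. Normalized Least Squares Based on Multiple Trajectory Data

### A. Algorithm Design

We regress on individual transitions, which retains the variation between rollouts that averaging removes. Each transition is first divided by the size of its regressor, so that no higher moments are needed. Both devices are known for random coefficient autoregressions: see [8] for two-stage regression and [9] for weighting. Below, $\langle\cdot\rangle$ is the average over all $n_r\ell$ transitions.

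**Algorithm 1.**

1. Collect $n_r$ rollouts using independent inputs with densities, for example standard Gaussian inputs.
2. For each transition set $\rho=\|(x_t,u_t)\|$ and
$$y=\frac{x_{t+1}}\rho,\qquad \zeta=\frac1\rho\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \phi=\frac1{\rho^2}\begin{bmatrix}\operatorname{svec}(x_tx_t^\top)\\ \operatorname{svec}(u_tu_t^\top)\end{bmatrix}.$$
3. Compute $\hat\Theta=\langle y\zeta^\top\rangle\langle\zeta\zeta^\top\rangle^\dagger$ and the residuals $\hat w=y-\hat\Theta\zeta$.
4. Compute $\hat\Psi=\langle\operatorname{svec}(\hat w\hat w^\top)\phi^\top\rangle\langle\phi\phi^\top\rangle^\dagger$.

### B. Theoretical Consistency Analysis

#### 1) Reachable Sets

Define $R_0=\{cx:c\in\mathbb R,\ x\in\operatorname{supp}\mathcal X\}$ and
$$R_{t+1}=R_0\cup\{Mx+Nu: M\in\mathcal M,\ N\in\mathcal N,\ x\in R_t,\ u\in\mathbb R^m\}.$$
By induction, these sets increase and are closed under scalar multiplication. Whatever the inputs, $x_t\in R_t$ almost surely (a.s.). Put
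$$V_t=\operatorname{span}R_t,\qquad S_t=\operatorname{span}\{xx^\top:x\in R_t\},$$
$$\tau_1=\min\{t:V_t=\mathbb R^n\},\qquad \tau_2=\min\{t:S_t=\mathbb S^n\},$$
with $\min\emptyset=\infty$. Let $W=\mathcal N\mathbb R^m$.

**Lemma 1.** We have
$$V_{t+1}=V_0+\mathcal MV_t+W, \tag{3}$$
$$S_{t+1}=S_0+\operatorname{span}\{MXM^\top\}+(\mathcal MV_t)\odot W+\operatorname{span}\{NUN^\top\}, \tag{4}$$
where $M\in\mathcal M$, $X\in S_t$, $N\in\mathcal N$ and $U\in\mathbb S^m$. Each of the two sequences increases strictly until it becomes constant. Moreover $\tau_1\le\tau_2$, and both indices are largest when $x_0=0$.

*Proof.* Expand $cMx+Nu$ and its outer square in powers of $c$ to get (3) and (4). The space $V_t$ is the sum of the column spaces of the members of $S_t$. Hence $\tau_1\le\tau_2$, and $S_t$ determines $S_{t+1}$, just as $V_t$ determines $V_{t+1}$. Finally, enlarging $R_0$ enlarges every $R_t$. ∎

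In particular, $\tau_1\le n$ whenever it is finite. Suppose $(A,B)$ is controllable, and let $\kappa\le n$ be its index, the least $k$ for which $[B\ \cdots\ A^{k-1}B]$ has rank $n$. Then $\tau_1\le\kappa$, because $A$ and $B$ lie in the affine hulls of $\mathcal M$ and $\mathcal N$.

Call the noise *regular* if every polynomial of degree at most two that vanishes on $\mathcal M$ also vanishes on its affine hull, and likewise for $\mathcal N$. Laws with a density on an affine subspace are regular, including Gaussian laws with singular covariance. So is model (2) when each scalar noise has at least three support points.

**Theorem 1.**

(a) If $\tau_2<\infty$, then $\tau_2\le n(n-1)/2+1$. Controllability of $(\mathcal L_A,\mathcal L_B)$ implies $\tau_2<\infty$.

(b) Let $x_0=0$ and let $M_t$ be a.s. invertible. If $\tau_1<\infty$, then $\tau_2\le2n-2$.

(c) Let $x_0=0$ and let the noise be regular. If $\tau_2<\infty$, then $\tau_2\le n$. If $(A,B)$ is controllable, then $\tau_2\le\kappa$.

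*Proof.* See Appendix A. ∎

#### 2) Consistency

**Assumption 1.** The rollouts are i.i.d. Within a rollout, the initial state, the noise matrices and the inputs are mutually independent. Each $u_t$ has a Lebesgue density.

No moments are required of the initial state or the inputs.

**Theorem 2 (Consistency).** Let Assumption 1 hold.

(a) If $\ell>\tau_1$, then $\hat\Theta\to\Theta$ a.s. If $\ell>\tau_2$, then also $\hat\Psi\to\Psi$ a.s.

(b) Suppose $\ell>\tau_2$ and $\sigma^p:=\mathbb E\|[\bar A_t\ \bar B_t]\|^p<\infty$ for some $p\in(2,4]$. For $0<\delta\le1/2$ and $n_r\ge C\log(1/\delta)$, the median version of Algorithm 1 defined in Appendix B satisfies, with probability at least $1-\delta$,
$$\|\hat\Theta-\Theta\|\le C\Big(\frac{\log(1/\delta)}{n_r}\Big)^{1/2},\qquad \|\hat\Psi-\Psi\|\le C\Big(\frac{\log(1/\delta)}{n_r}\Big)^{1-2/p}.$$
The constant $C$ depends only on $\sigma$ and the least eigenvalues of $G_1=\mathbb E\langle\zeta\zeta^\top\rangle$ and $G_2=\mathbb E\langle\phi\phi^\top\rangle$, which are positive.

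*Proof.* See Appendix B. ∎

**Remark 1.** The invertibility assumption in the consistency theorems of [1], [2] forces the matrices $\mathbb E\{x_tx_t^\top\}\in S_t$, $t<\ell$, to span $\mathbb S^n$. It therefore implies $\ell>\tau_2$. Section IV shows that the converse fails.

For lower bounds we allow every input to be a randomized function of all earlier data, including earlier rollouts. Two systems are *$\ell$-indistinguishable* if they give the data the same law under every such input rule and for every $n_r$. An *$\varepsilon$-perturbation* of a system replaces the law $\mu$ of $M_t$ by $(1-\varepsilon)\mu+\varepsilon\gamma$, where $\gamma$ is any law with finite second moments.

Let $t_0\in\{0,1\}$ be the first time at which $V_t\ne\{0\}$. Call the system *degenerate* if $\mathcal MV_{t_0}=\{0\}$, so that its first nonzero state is erased at once. For $x_0=0$ this means that $x_{t+1}=N_tu_t$ at all times.

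**Theorem 3 (Necessity).**

(a) If $\ell\le\tau_1$, the system is $\ell$-indistinguishable from one with a different matrix $A$.

(b) If $\ell\le\tau_2$ and the system is not degenerate, then for every $\varepsilon\in(0,1)$ it has two $\ell$-indistinguishable $\varepsilon$-perturbations with different $\tilde\Sigma_A$.

*Proof.* See Appendix C. ∎

A perturbation can only enlarge $\mathcal M$, so it cannot increase $\tau_2$. Theorems 2 and 3 therefore give an exact condition.

**Corollary 1.** Fix a nondegenerate system and $\varepsilon\in(0,1)$. Some input rule and estimator are consistent for $(\Theta,\Psi)$ on all its $\varepsilon$-perturbations if and only if $\ell>\tau_2$. In that case Algorithm 1 is such a procedure.

We can now state the sharp form of the consistency theorem of [1].

**Theorem 4 (Optimal rollout lengths).** Let $n\ge2$ and $m\ge1$, and consider the following classes.

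| Class of systems | $\ell^*$ |
|---|---|
| $(A,B)$ and $(\mathcal L_A,\mathcal L_B)$ controllable | $n(n-1)/2+2$ |
| $(A,B)$ controllable, $M_t$ a.s. invertible | $2n-1$ |
| $(A,B)$ controllable, regular noise | $n+1$ |

If $\ell\ge\ell^*$ and Assumption 1 holds, Algorithm 1 is strongly consistent for every system in the class and every initial law. If $\ell<\ell^*$ and $x_0=0$, the class contains two $\ell$-indistinguishable systems with different $(\Theta,\Psi)$. Thus no procedure is consistent on the class when $\ell<\ell^*$.

*Proof.* See Appendix D. ∎

#### 3) The Full Covariance Matrices

For Gaussian noise, the transition law depends only on $(\Theta,\Psi)$, so the equivalence class of [1] cannot be reduced. For bounded independent sources it can be reduced to a point.

**Theorem 5.** Consider model (2) with bounded scalar noises, each having at least $n+1$ support points. Suppose $(A,B)$ is controllable, $\ell>\kappa$, and Assumption 1 holds. There is an estimator such that
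$$(\hat A,\hat B,\hat\Sigma_A,\hat\Sigma_B)\to(A,B,\Sigma_A,\Sigma_B)\quad\text{a.s.}$$
It uses no knowledge of the number, directions, laws or bounds of the noise sources.

*Proof.* See Appendix E. ∎

**Remark 2.** The proof adapts the principle behind independent component analysis [10], that independent non-Gaussian sources reveal their directions. The additional difficulty is that each noise matrix is seen only through its action on one vector.

## IV. Examples

### A. The examples of [1]

The first example in [1] has $n=2$, $m=1$ and $\Sigma_B\succ0$, and uses $\ell=12$. For regular noise, (4) gives $S_1=\mathbb S^2$, so $\ell=2$ suffices.

The network example has $n=m=8$ and uses $\ell=133185$, which [2] lowers to $72$. Its input matrix is diagonal with independent noisy gains. If $B$ is nonsingular, then $\mathbb E\det N_t=\det B\ne0$. Hence $\mathcal N$ contains an invertible matrix, and again $\ell=2$ suffices.

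### B. The role of controllability

Let $A=0$, $B=0$ and $x_0=0$, and let all noise entries be independent standard Gaussians. Neither pair is controllable. Every state has mean zero and second moment proportional to $I_n$, so both population regressions of [1], [2] are singular for every $\ell$. Nevertheless $\tau_2=1$.

Conversely, let $n=3$, $x_0=0$ and $N_t=e_1$, and let $M_t$ equal $e_2e_1^\top$ or $e_3e_2^\top$ with equal probability. Then $(A,B)$ is controllable, but $[x_t]_2[x_t]_3=0$ at all times, so $\tau_2=\infty$. This is model (2) with one two-valued noise. Thus regularity cannot be dropped from Theorem 1(c).

### C. Equivalent covariances

For $n=2$ and i.i.d. centered $p_1,p_2$ of variance one, compare
$$\bar A=\begin{bmatrix}p_1&-p_2\\p_2&p_1\end{bmatrix}\qquad\text{and}\qquad \bar A=\begin{bmatrix}p_1&p_2\\p_2&-p_1\end{bmatrix}.$$
The matrices $\Sigma_A$ differ, but $\bar Ax$ has covariance $\|x\|^2I_2$ in both cases. With Gaussian $p_i$, no experiment separates the two models. With uniform $p_i$ and a controllable nominal system, Theorem 5 separates them using $\ell=3$.

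## V. Conclusions

Consistent identification from rollouts is governed by the first time at which the reachable states lie on no quadric cone. We found the exact worst case of this time in three classes, and showed that bounded independent sources allow recovery of the full covariances. Our optimality statements concern the length of the rollouts. The number of rollouts needed depends on the conditioning of $G_1$ and $G_2$, which we have not optimized. We also give no rate or efficient implementation for the estimator of Theorem 5.

## Appendix A: The Proof of Theorem 1

*Part (a).* Put $d_t=\dim S_t-\dim V_t$. Linearly independent vectors have linearly independent outer squares, so $d_t\ge0$. Also $d_{\tau_2}=n(n-1)/2$. It suffices to show that $d_{t+1}\ge d_t+1$ for $1\le t<\tau_2$.

For such $t$, Lemma 1 gives $S_{t+1}\ne S_t$. This settles the case $V_{t+1}=V_t$.

Otherwise let $k=\dim V_{t+1}-\dim V_t\ge1$. Since $V_0+W\subseteq V_t$, (3) provides vectors $v_1,\dots,v_k$ that are independent modulo $V_t$, each of the form $Mx$ with $M\in\mathcal M$ and $x\in R_t$. Fix a nonzero $w\in W$. By (4), $S_{t+1}$ contains the $2k$ matrices $v_i\odot v_i$ and $v_i\odot w$.

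Extend $w$ to a basis of $V_t$ and append $v_1,\dots,v_k$. The $2k$ matrices are distinct members of the induced basis of $V_{t+1}\odot V_{t+1}$, and each involves some $v_i$. They are therefore independent modulo $V_t\odot V_t\supseteq S_t$. Thus $\dim S_{t+1}\ge\dim S_t+2k$, and $d_{t+1}\ge d_t+k$.

For the last assertion, (4) shows that the range of $\mathcal L_B$ lies in $S_1$ and that $\mathcal L_AS_t\subseteq S_{t+1}$. So $\bigcup_tS_t$ contains the controllable subspace of the pair.

*Part (b).* Here $V_1=W$. We prove by induction that
$$\mathbb R^n\odot V_j\subseteq S_{n+j-1}\qquad(j\ge1). \tag{5}$$

If $\dim W\ge2$, strict growth gives $V_{n-1}=\mathbb R^n$. Then $\mathcal MV_{n-1}=\mathbb R^n$ by invertibility, and (4) gives the case $j=1$. If $\dim W=1$, then $W\odot W=S_1$ and $\mathbb R^n=V_n=\mathcal MV_{n-1}+W$. Again (4) gives the case $j=1$.

Assume (5) for $j$. For invertible $M\in\mathcal M$, $v\in V_j$ and $y\in\mathbb R^n$,
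$$y\odot Mv=M\big((M^{-1}y)\odot v\big)M^\top\in S_{n+j}.$$
The invertible members of $\mathcal M$ are dense in it, so $y\odot Mv\in S_{n+j}$ for all $M\in\mathcal M$. Since $V_{j+1}=\mathcal MV_j+W$, this proves (5) for $j+1$.

Taking $j=n-1$ gives $\mathbb R^n\odot V_{n-1}\subseteq S_{2n-2}$. If $V_{n-1}=\mathbb R^n$, we are done. Otherwise $V_{n-1}$ is a hyperplane, and $\mathbb R^n\odot V_{n-1}$ has codimension one in $\mathbb S^n$. Any $x\in R_n\setminus V_{n-1}$ supplies the missing direction $xx^\top\in S_n\subseteq S_{2n-2}$.

*Part (c).* For fixed $Q$ and $X$, the function $M\mapsto\operatorname{tr}(QMXM^\top)$ is a quadratic polynomial, and the same holds for $N$. By regularity, the spans in (3) and (4) are unchanged when $\mathcal M$ and $\mathcal N$ are replaced by their affine hulls. Make this replacement. Now $A\in\mathcal M$ and $B\in\mathcal N$, so controllability gives $R_\kappa=\mathbb R^n$ and $\tau_2\le\kappa$.

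In general we use a standard dimension argument from algebraic geometry. The set $R_t$ is the image of a Euclidean space under a polynomial map. The ideal $\mathcal I_t$ of real polynomials vanishing on $R_t$ is thus the kernel of a homomorphism into a polynomial ring, and so it is prime.

These ideals decrease. A polynomial $f$ lies in $\mathcal I_{t+1}$ exactly when $x\mapsto f(Mx+Nu)$ lies in $\mathcal I_t$ for all $M,N,u$. Hence the chain is constant after its first repetition. A chain of prime ideals in a polynomial ring in $n$ variables over a field has at most $n$ strict inclusions. Therefore $\mathcal I_t=\mathcal I_n$ for $t\ge n$.

The quadratic forms in $\mathcal I_t$ make up $S_t^\perp$, so $S_t=S_n$ for $t\ge n$. ∎

## Appendix B: The Proof of Theorem 2

**Lemma 2.** Under Assumption 1, $G_i\succ0$ whenever $\ell>\tau_i$, for $i=1,2$.

*Proof.* A null vector of $G_i$ gives forms $f,g$ of degree $i$ such that $f(x_t)+g(u_t)=0$ a.s. for all $t<\ell$. The input $u_t$ has a density and is independent of $x_t$. A polynomial vanishing on a set of positive measure is zero. Conditioning on $x_t$ therefore gives $g=0$, and so $f(x_t)=0$ a.s.

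Now $f(x_t)$ is a polynomial in the initial state, the noise matrices and the inputs. By independence and continuity, it vanishes on the product of their supports. The support of the inputs has positive measure, so it vanishes for arbitrary input values.

This polynomial is homogeneous jointly in the initial state and the inputs. It therefore still vanishes when the initial state is multiplied by any $c\ne0$, and by continuity when $c=0$. Thus $f$ vanishes on $R_{\ell-1}$. Since $\ell-1\ge\tau_i$, we get $f=0$. ∎

*Part (a).* We have $\|\zeta\|=1$ and $\|\phi\|\le1$. Put
$$w=y-\Theta\zeta=[\bar A_t\ \bar B_t]\zeta,\qquad \omega=\operatorname{svec}(ww^\top)-\Psi\phi.$$
Both have conditional mean zero given $(x_t,u_t)$, because $\bar A_t$ and $\bar B_t$ are centered and independent of each other and of $(x_t,u_t)$. Also $\|w\|\le\|[\bar A_t\ \bar B_t]\|$.

Write $\hat G_1=\langle\zeta\zeta^\top\rangle$, $\hat G_2=\langle\phi\phi^\top\rangle$ and $\Delta=\hat\Theta-\Theta$, so that $\hat w=w-\Delta\zeta$. When the respective Gram matrices are invertible,
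$$\|\Delta\|\le\frac{\|\langle w\zeta^\top\rangle\|}{\lambda_{\min}(\hat G_1)},\qquad
\|\hat\Psi-\Psi\|\le\frac{\|\langle\omega\phi^\top\rangle\|+2\langle\|w\|\rangle\|\Delta\|+\|\Delta\|^2}{\lambda_{\min}(\hat G_2)}. \tag{6}$$

Each bracket is an average of $n_r$ i.i.d. integrable terms, one for each rollout. By the strong law, $\hat G_i\to G_i$, both $\langle w\zeta^\top\rangle$ and $\langle\omega\phi^\top\rangle$ tend to zero, and $\langle\|w\|\rangle$ has a finite limit. Lemma 2 and (6) prove the claim.

*Part (b).* The von Bahr–Esseen inequality [11] states that
$$\mathbb E\Big|\sum_k\xi_k\Big|^q\le2\sum_k\mathbb E|\xi_k|^q$$
for independent centered real variables and $1\le q\le2$. It extends to vectors, since $\|v\|^q$ is a constant multiple of $\mathbb E|g^\top v|^q$ for a standard Gaussian vector $g$.

Run Algorithm 1 on $b$ rollouts. The $L^{p/2}$ norm of $\|\omega\|$ is at most $2\sigma^2$. The inequality with $q=p/2$, together with additivity of variances, gives
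$$\mathbb E\|\langle\omega\phi^\top\rangle\|\le4\sigma^2b^{2/p-1},\quad \mathbb E\|\langle w\zeta^\top\rangle\|^2\le\frac{\sigma^2}b,\quad \mathbb E\|\hat G_i-G_i\|^2\le\frac1b,\quad \mathbb E\langle\|w\|\rangle\le\sigma.$$
By Markov's inequality and (6), there is a constant $C'$ with the following property. For $b\ge C'$, with probability at least $3/4$, the two errors are at most $C'b^{-1/2}$ and $C'b^{2/p-1}$. Call such a run good.

We now apply the median device of Nemirovski and Yudin [12]. Split the data into $J=\lceil8\log(1/\delta)\rceil$ groups of $b=\lfloor n_r/J\rfloor$ rollouts and run Algorithm 1 on each. For each of the two parameters, select the group estimate that is the center of the smallest ball containing more than half of the group estimates.

By Hoeffding's inequality, more than half of the runs are good with probability at least $1-e^{-J/8}\ge1-\delta$. On that event, let $\eta$ be the error bound for a good run. The selected ball has radius at most $2\eta$ and contains a good estimate. Its center therefore has error at most $3\eta$. ∎

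## Appendix C: The Proof of Theorem 3

Suppose two systems both keep $x_t$ in $R_t$ for $t<\ell$, and their transition laws agree on $R_{\ell-1}\times\mathbb R^m$. Induction over the observations shows that they are $\ell$-indistinguishable.

*Part (a).* Choose a nonzero $c\perp V_{\ell-1}$ and replace $A$ by $A+cc^\top$. This changes no transition from $R_{\ell-1}$.

*Part (b).* Choose a nonzero symmetric $Q\perp S_{\ell-1}$ and write $Q=Q_+-Q_-$ with $Q_\pm\succeq0$. By nondegeneracy, there are $M^\circ\in\mathcal M$ and $x^\circ\in R_{t_0}$ with $a=M^\circ x^\circ\ne0$. Let $g_\pm$ be centered Gaussian vectors with covariances $Q_\pm$. Form two $\varepsilon$-perturbations by taking $\gamma_\pm$ to be the law of $ag_\pm^\top$.

Both perturbations keep the state in the sets $R_t$ of the original system. Indeed, for $x\in R_t$,
$$ag_\pm^\top x+Nu=M^\circ\big((g_\pm^\top x)x^\circ\big)+Nu.$$
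The vector $(g_\pm^\top x)x^\circ$ lies in $R_{t_0}\subseteq R_t$ if $t\ge t_0$, and it is zero if $t<t_0$. So the right side lies in $R_{t+1}$.

For $x\in R_{\ell-1}$ we have $x^\top Q_+x=x^\top Q_-x$, so $g_+^\top x$ and $g_-^\top x$ have the same law. The two systems are thus $\ell$-indistinguishable.

Both have nominal state matrix $(1-\varepsilon)A$. Their maps $\mathcal L_A$ differ by the nonzero map $X\mapsto\varepsilon\operatorname{tr}(QX)aa^\top$, so their matrices $\tilde\Sigma_A$ differ. ∎

## Appendix D: The Proof of Theorem 4

Sufficiency follows from Lemma 1 and Theorems 1 and 2. For the lower bounds take $x_0=0$ and $N_t=B=[e_1\ 0\ \cdots\ 0]$.

Call a matrix *Hessenberg* if it vanishes below the first subdiagonal, and *unreduced* if that subdiagonal has no zero. The iterates of the first basis vector under an unreduced Hessenberg matrix span the whole space.

### 1) The first class

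Let $d=n(n-1)/2$. List the pairs $(i,j)$ with $i<j$ in lexicographic order as $P_1=(1,2),\dots,P_d=(n-1,n)$. For $\theta\in\{1,-1\}$, let $M_t$ be uniform on the following matrices:

- $F_i=e_{i+1}e_i^\top$ for $i<n$, and $F_n=(e_1+e_2)e_n^\top$;
- $T_h=e_{i'}e_i^\top+e_{j'}e_j^\top$ for $h<d$, where $P_h=(i,j)$ and $P_{h+1}=(i',j')$;
- $H_\theta$ and $-H_\theta$, where $H_\theta=e_1(e_{n-1}+\theta e_n)^\top$.

*Both pairs are controllable.* All these matrices are Hessenberg, since $i'\le i+1$ and $j'\le j+1$. In the mean $A$, the matrices $\pm H_\theta$ cancel and the others are entrywise nonnegative. Thus $A$ is unreduced and independent of $\theta$, and $(A,B)$ is controllable.

Order a basis of $\mathbb S^n$ by $E_i=e_ie_i^\top$ for $i\le n$ and $E_{n+h}=e_i\odot e_j$ for $P_h=(i,j)$. Inspecting the columns of the listed matrices gives the following.

- For $i\le n$, $\mathcal L_A(E_i)$ lies in the span of $E_1,\dots,E_{i+1}$. Its coefficient on $E_{i+1}$ is positive because of $F_i$.
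- For $h<d$, only $T_h$ contributes to $\mathcal L_A(E_{n+h})$, which is a positive multiple of $E_{n+h+1}$.
- Only $\pm H_\theta$ contribute to $\mathcal L_A(E_{n+d})$, which is a positive multiple of $\theta E_1$.

So $\mathcal L_A$ is unreduced Hessenberg in this basis. The range of $\mathcal L_B$ is spanned by $E_1$, and the second-moment pair is controllable. The last item also shows that $\tilde\Sigma_A$ depends on $\theta$.

*The sign is hidden.* We claim that every $x\in R_t$ satisfies
$$[x]_j=0\ \text{ for } j>t,\qquad [x]_i[x]_j=0\ \text{ for }(i,j)=P_h,\ h\ge t. \tag{7}$$
The first statement follows from the Hessenberg form. We prove the second by induction, the case $t=0$ being trivial.

Let $x'=Mx+Bu$ with $x\in R_t$, and suppose $[x']_i[x']_j\ne0$ for $(i,j)=P_h$. We must show that $h\le t$. If $i=1$, then $h=j-1\le t$ by the first statement. If $i\ge2$, then $Mx$ has two nonzero coordinates with indices at least two. This forces $M=T_{h-1}$, and both coordinates of $x$ indexed by $P_{h-1}$ are nonzero. By induction $h-1<t$, which proves (7).

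Consequently $[x]_{n-1}[x]_n=0$ on $R_d$. For such $x$, the unordered pair $\pm H_\theta x$ does not depend on $\theta$. The two systems are $\ell$-indistinguishable for $\ell\le d+1$.

### 2) The second class

Let $M_t$ be uniform on the $n-1$ permutation matrices exchanging adjacent coordinates and the two matrices
$$\operatorname{diag}(1,\dots,1,c,\theta c),\qquad c=\pm1.$$
All are invertible. Their mean is unreduced Hessenberg and independent of $\theta\in\{1,-1\}$. However, $\mathcal L_A(e_{n-1}\odot e_n)$ depends on $\theta$, and hence so does $\tilde\Sigma_A$.

Give $x$ the weight $\sum_{j:[x]_j\ne0}(j-1)$. The weight is zero on $R_1$ and increases by at most one per step. If $[x]_{n-1}[x]_n\ne0$, the weight is at least $2n-3$. Hence this product vanishes on $R_{2n-3}$.

On that set, the unordered pair of images under the two diagonal matrices does not depend on $\theta$. The two systems are $\ell$-indistinguishable for $\ell\le2n-2$.

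### 3) The third class

Take zero noise, which is regular, and $A=\sum_{i<n}e_{i+1}e_i^\top$. Both $(A,B)$ and $(A+e_ne_n^\top,B)$ are controllable. The last coordinate vanishes on $R_{n-1}$, so the two systems are $\ell$-indistinguishable for $\ell\le n$. ∎

## Appendix E: The Proof of Theorem 5

Independence of high powers of non-proportional polynomials is a known phenomenon; see [13]. We prove the version needed here.

**Lemma 3.** Let $C_1,\dots,C_L$ be nonzero, pairwise non-proportional matrices of the same size. For $k\ge L$, the polynomials $(y^\top C_iz)^k$ in $(y,z)$ are linearly independent.

*Proof.* The corresponding statement holds for linear forms. To isolate the coefficient of the $i$-th form, differentiate once for each $j\ne i$, in a direction that annihilates the $j$-th form but not the $i$-th.

Suppose $\sum_ic_i(y^\top C_iz)^k=0$. Write $i\sim j$ if $C_iz$ and $C_jz$ are linearly dependent for every $z$. For $z$ in a dense open set, all $C_iz$ are nonzero, and $C_iz$ is parallel to $C_jz$ exactly when $i\sim j$. In particular, $\sim$ is an equivalence relation. By the statement for linear forms in $y$, the sum over each class vanishes for these $z$, and hence identically. This gives $c_i=0$ for singleton classes.

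Let $i\sim j$ with $i\ne j$, and write $C_jz=\lambda(z)C_iz$ for $z\notin\ker C_i$. If $C_iz$ and $C_iz'$ are independent, considering $z+z'$ gives $\lambda(z)=\lambda(z')$. If $C_i$ had rank at least two, any two points outside its kernel could be compared in this way with a common third point. Then $\lambda$ would be constant and $C_j=\lambda C_i$, a contradiction.

The members of a larger class therefore have the form $C_i=ab_i^\top$, with a common $a$ and pairwise non-proportional $b_i$. Their sum is $(y^\top a)^k\sum_ic_i(b_i^\top z)^k$. The statement for linear forms in $z$ gives $c_i=0$. ∎

For an integer $h\ge1$, let $\mathcal K_h$ be the set of laws of $n\times(n+m)$ random matrices
$$Z=C_0+\sum_{i=1}^h\xi_iC_i,$$
where $\|C_i\|\le h$ for $0\le i\le h$ and the $\xi_i$ are independent, centered and supported in $[-1,1]$. These sets increase with $h$. Each is weakly compact, being a continuous image of a compact set of matrices and scalar laws. The true law $\pi^*$ of $[M_t\ N_t]$ belongs to some $\mathcal K_{h^*}$.

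**Lemma 4.** Let $Z$ and $Z'$ have laws in $\bigcup_h\mathcal K_h$. If $y^\top Zz$ and $y^\top Z'z$ have the same moments for all $y,z$, then $Z$ and $Z'$ have the same law.

*Proof.* The means agree. Merge proportional directions in each representation and insert zero coefficients where necessary. We can then write
$$Z=C_0+\sum_{i=1}^L\xi_iC_i,\qquad Z'=C_0+\sum_{i=1}^L\xi_i'C_i,$$
with common directions as in Lemma 3. Each family of coefficients remains independent, bounded and centered.

Cumulants add over independent variables. Hence, for $k\ge2$,
$$\sum_{i=1}^L\big(\operatorname{cum}_k\xi_i-\operatorname{cum}_k\xi_i'\big)(y^\top C_iz)^k=0.$$
By Lemma 3, all sufficiently high cumulants of $\xi_i$ and $\xi_i'$ agree. The function
$$f_i(\lambda)=\log\mathbb Ee^{\lambda\xi_i}-\log\mathbb Ee^{\lambda\xi_i'}$$
is real analytic on $\mathbb R$ and has a finite Taylor series at zero, so it is a polynomial. Boundedness gives $f_i(\lambda)=O(|\lambda|)$, and centering gives $f_i(0)=f_i'(0)=0$. Thus $f_i=0$, and $\xi_i$ and $\xi_i'$ have the same law. Independence completes the proof. ∎

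*Proof of Theorem 5.* We use only the last transition of each rollout. Put $z=(x_{\ell-1},u_{\ell-1})$ and $x'=x_\ell$.

*Step 1: no nonzero polynomial in $z$ vanishes a.s.* Given the noise and $x_0$, the state $x_{\ell-1}$ is an affine function of the earlier inputs, with linear part
$$[\,N_{\ell-2}\quad M_{\ell-2}N_{\ell-3}\quad\cdots\quad M_{\ell-2}\cdots M_1N_0\,].$$
Since $\ell-1\ge\kappa$, some $n\times n$ minor is nonzero when all scalar noises are set to zero. This minor has degree at most $n$ in each scalar noise variable. It cannot vanish on a product of sets of size $n+1$, so it is nonzero with positive probability. Conditionally on that event, $z$ has a density, which proves the claim.

*Step 2: the estimator.* Enumerate the rational points $(a_j,b_j)$, $j\ge1$, of $\mathbb R^{n+m}\times\mathbb R^n$. With $k$ indexing rollouts, define
$$D(\pi)=\sum_{j\ge1}2^{-j}\left|\frac1{n_r}\sum_{k=1}^{n_r}e^{\mathrm ia_j^\top z^{(k)}}\Big(e^{\mathrm ib_j^\top x'^{(k)}}-\int e^{\mathrm ib_j^\top Zz^{(k)}}\pi(dZ)\Big)\right|.$$
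Take the least $h$ for which some $\pi\in\mathcal K_h$ satisfies $D(\pi)<n_r^{-1/4}$, and let $\hat\pi$ be such a law. Since $D$ is continuous, choosing the first suitable member of a fixed countable dense subset makes $\hat\pi$ measurable. If there is no such $h$, use the point mass at zero. The estimates are the means and covariances of the two blocks under $\hat\pi$.

At $\pi^*$, each inner average has i.i.d. centered terms bounded by $2$. Its eighth moment is $O(n_r^{-4})$, uniformly in $j$. Jensen's and Markov's inequalities give
$$\mathbb P\{D(\pi^*)\ge n_r^{-1/4}\}=O(n_r^{-2}).$$
By the Borel–Cantelli lemma, a.s. we have $\hat\pi\in\mathcal K_{h^*}$ for all large $n_r$, and $D(\hat\pi)\to0$.

*Step 3: convergence.* The empirical law of $(z,x')$ converges weakly to its true law a.s. Fix an outcome on which this and the conclusion of Step 2 hold. Let $\pi\in\mathcal K_{h^*}$ be a subsequential limit of $\hat\pi$, and let $Z\sim\pi$ be independent of $z$.

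Along the subsequence, the product of $\hat\pi$ and the empirical law of $z$ converges weakly to the law of $(Z,z)$. Passing to the limit in each term of $D$ shows that the characteristic functions of $(z,Zz)$ and $(z,x')$ agree at rational points. By continuity these two vectors have the same law.

For every $y$ and $k$, the polynomial
$$v\mapsto\int(y^\top Zv)^k\,(\pi-\pi^*)(dZ)$$
therefore vanishes a.s. at $v=z$. It is identically zero by Step 1, and Lemma 4 gives $\pi=\pi^*$.

By compactness, $\hat\pi\to\pi^*$ weakly. The laws in $\mathcal K_{h^*}$ are supported in a common bounded set, so their means and covariances converge as well. ∎

## References

[1] Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers, "Linear system identification under multiplicative noise from multiple trajectory data," arXiv:2002.06613, 2020.

[2] Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers, "Identification of linear systems with multiplicative noise from multiple trajectory data," *Automatica*, 2022; arXiv:2106.16078.

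[3] P. Coppens and P. Patrinos, "Provably stable learning control of linear dynamics with multiplicative noise," arXiv:2207.06062, 2022.

[4] B. Di and A. Lamperski, "Confidence bounds on identification of linear systems with multiplicative noise," *American Control Conference*, 2021.

[5] Z. Liu and L. Wang, "Two-stage least-squares identification of linear systems with multiplicative noise," arXiv:2612.34540, 2026.

[6] P. Hermann and H. Holzmann, "Bounded support in linear random coefficient models: Identification and variable selection," arXiv:2107.03245, 2021.

[7] P. Mason and A. Girard, "Controllable sequences of minimal length for discrete-time switched linear control systems," arXiv:2507.04731, 2025.

[8] D. F. Nicholls and B. G. Quinn, "The estimation of multivariate random coefficient autoregressive models," *J. Multivariate Anal.*, vol. 11, pp. 544–555, 1981.

[9] Z. Prášková and P. Vaněček, "On a class of estimators in a multivariate RCA(1) model," *Kybernetika*, vol. 47, pp. 501–518, 2011.

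[10] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, pp. 287–314, 1994.

[11] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] D. J. Newman and M. Slater, "Waring's problem for the ring of polynomials," *J. Number Theory*, vol. 11, pp. 477–487, 1979.
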